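# The Price of a Closed Form in Stable State Space Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-form estimators with guaranteed stability, such as the S⁵ algorithm of Rong and Solo, are far cheaper than optimizing over the stable matrices. We determine how much fit must be given up in return. On data that a stable model of order $n$ with at least two inputs fits with relative error $\epsilon$, every stable estimator that is continuous in the data can be forced to a relative error of order $\epsilon^{1/n}$. A closed-form estimator with no tuning parameters attains this order for all inputs. We also show that the nearest stable matrix can be approximated continuously, within a constant factor, if and only if $n\le2$.

## 1 Introduction

Stability-guaranteed identification algorithms come in two kinds. Some search the set of stable matrices, and others evaluate a formula. Both repair the last stage of a subspace method, where least squares (LS) regression on the estimated states may return an unstable transition matrix.

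Among the search methods, Lacy and Bernstein [2] impose a Lyapunov inequality in a semidefinite program. Orbandexivry et al. [3], Gillis et al. [4] and Noferini and Poloni [5] seek the nearest stable matrix by local optimization. See [6] for a recent survey.

Among the formulas, Maciejowski [7] pads the shifted observability matrix with zeros. Van Gestel et al. [8] add a ridge term to LS. Tanaka and Katayama [9] and Jongeneel et al. [10] stabilize through Riccati equations. The latter give error bounds for systems without inputs, with constants depending on the stability margin. Rong and Solo [1] develop the closed-form S⁵ algorithm and prove consistency for first-order vector autoregressive (VAR(1)) inputs. They observe that its estimates are not the nearest stable ones, and argue that nearness should be weighted by the state covariance.

This raises a question: *can any closed form fit the data nearly as well as the best stable model?* Matrix arithmetic, inverses, square roots and uniquely solvable Lyapunov or Sylvester equations are all continuous operations. We show that continuity alone makes the answer no, and we find the exact order of the loss. With $m>n\ge2$ inputs, a norm bound $R\ge4$ on the true transition matrix, and the notation of Section 2,

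$$
\frac{\epsilon^{1/n}}{128}\;\le\;\inf_{\Phi\ \text{continuous}}\ \sup_{\epsilon\text{-records}}\frac{J(\Phi)}{s}\;\le\;21\,nR\,\epsilon^{1/n}
\tag{1.1}
$$

for every record length $T\ge n^2+2n+m$. The same order holds for all $m\ge2$. Without continuity the middle term is at most $\epsilon$. We know of no earlier lower bound for this class of estimators, and no earlier closed-form fit guarantee that is uniform over inputs and stability margins.

Several ideas come from elsewhere. That a perturbation of size $\epsilon$ can move eigenvalues by $\epsilon^{1/n}$ is classical [11]. This limits particular methods, such as rescaling, but does not imply (1.1); see Remarks 4. Our obstruction is a quantitative, dual form of the loss of stabilizability that limits continuously tuned adaptive controllers [12]. Counting branches by topology goes back to Smale [13]. Our test matrices are modelled on the slice $ab=-z^n$ of the nilpotent cone [14]. Related metric questions for matrix varieties are studied in [15].

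Section 2 sets up the problem and Section 3 reviews three existing estimators. We then develop

1. in Section 4, the estimator and its upper bound;
2. in Section 5, lower bounds for the fit, for nearest stable matrices, and under Gaussian noise.

Matrices are real unless stated otherwise. $A'$ is the transpose, $\rho(A)$ the spectral radius, $\sigma(A)$ the largest singular value and $\|A\|$ the Frobenius norm. $A$ is *stable* if $\rho(A)<1$ and *semistable* if $\rho(A)\le1$. The unit vectors are $e_j$, and $\preceq$ is the semidefinite order. We write w.p.1 for "with probability 1".

## 2 State Space Modeling

Consider the state equation
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m .
$$
A *record* consists of $x_t,u_t$ for $0\le t\le T$. The states may be measured or may come from a subspace step. Put
$$
X=[x_0,\dots,x_T],\qquad U_0=[u_0,\dots,u_{T-1}],\qquad s=\sigma(X).
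$$
Let $X_0$ and $X_1$ be $X$ with its last and first column deleted, respectively.

**Assumption A1.** The matrix $[X_0',U_0']'$ has full row rank.

Let $\Pi^\perp=I-U_0'(U_0U_0')^{-1}U_0$. Then $S=X_0\Pi^\perp X_0'$ is positive definite, and the LS estimate is $\hat A_*=X_1\Pi^\perp X_0'S^{-1}$. The *fit error* of a matrix $A$ is
$$
J(A)=\min_B\|X_1-AX_0-BU_0\|=\|(X_1-AX_0)\Pi^\perp\| .
$$
By orthogonality,
$$
J(A)^2=J(\hat A_*)^2+\|(A-\hat A_*)S^{1/2}\|^2 .
\tag{2.1}
$$
The last term is the weighted distance advocated in [1], with $B$ refitted.

Fix $R\ge1$ and $0<\epsilon\le1$.

**Assumption A2.** Some stable $A$ with $\sigma(A)\le R$ has $J(A)<\epsilon s$.

An *$\epsilon$-record* is a record obeying A1 and A2. An *estimator* is a map $\Phi$ from the records obeying A1 to the semistable matrices. We write $J(\Phi)$ for the fit error of its output.

**Remarks 1.**

(i) A semistable $A$ suffices in A2, since it can be shrunk slightly.

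(ii) Our lower bounds allow $\Phi$ to be designed with knowledge of $\epsilon$ and $R$. They apply in particular to strictly stable estimators.

## 3 Review of Stability-Guaranteed Estimators

*Constrained LS* minimizes $J$ over the semistable matrices. The minimum is attained, by (2.1), and is below $\epsilon s$ on every $\epsilon$-record. This is our benchmark.

The *nearest-stable* algorithms drop the weight $S$. For $F=\hat A_*$ they aim at
$$
\operatorname{dist}(F)=\min\{\|A-F\|:\rho(A)\le1\}.
$$

The *S⁵ algorithm* fits a VAR(1) matrix $\hat A_u$ to the input and solves $\hat A_*M-M\hat A_u+\hat B=0$, where $\hat B$ is the LS estimate. It returns $S_{10}S_{00}^{-1/2}S_{11}^{-1/2}$, where the $S_{ij}$ are the lagged sample covariances of $x_t-Mu_t$.

S⁵ has no worst-case fit bound that vanishes with $\epsilon$. For example, take $n=m=1$ and the noise-free record $u=(0,1,0,0)$, $x=(0,0,1,a)$ with $0<a<1$. Then $\hat A_u=0$ and $M=-1/a$, so S⁵ returns
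$$
a\sqrt{(1+a^2)/(1+a^2+a^4)}\ne a .
$$

## 4 A Closed-Form Estimator for Arbitrary Inputs

### 4.1 The Algorithm

We use a ridge regression, as in [8], but let a Lyapunov equation choose the ridge matrix.

**Algorithm.**

(I) Let the columns of $Y$ be a basis of the invariant subspace of $\hat A_*$ belonging to its eigenvalues of modulus greater than 1. Write $\hat A_*Y=Y\Lambda$ and solve
$$
\Lambda'P\Lambda=P+Y'S^{-1}Y .
\tag{4.1}
$$

(II) Put $\Sigma=YP^{-1}Y'$, or $\Sigma=0$ if there are no such eigenvalues. Return
$$
\hat A=\hat A_*S(S+\Sigma)^{-1}.
\tag{4.2}
$$

Equation (4.1) has a unique solution, which is positive definite, because $\Lambda^{-1}$ is stable. The construction is the classical pole reflection of a Kalman filter without process noise [16], with $S$ in the role of measurement covariance. We include a proof of the standard properties that we need.

**Result I.** $\hat A$ is a continuous estimator. It is stable unless $\hat A_*$ has an eigenvalue of modulus exactly 1. Further,
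$$
\Sigma=\hat A_*\Sigma_f\hat A_*',\qquad \Sigma_f:=\Sigma(S+\Sigma)^{-1}S=S-S(S+\Sigma)^{-1}S .
\tag{4.3}
$$

*Proof.* Write any $\Sigma\succeq0$ as $YP^{-1}Y'$, with $Y$ of full column rank and $P\succ0$. The matrix inversion lemma gives
$$
\Sigma_f=Y(P+Y'S^{-1}Y)^{-1}Y'.
$$
So (4.3) holds if and only if $\hat A_*Y=Y\Lambda$ for some $\Lambda$ obeying (4.1). In that case all eigenvalues of $\Lambda$ lie outside the unit circle.

Since $\hat A=\hat A_*(I-\Sigma_fS^{-1})$, we then have $\hat AY=YP^{-1}(\Lambda')^{-1}P$, and the range of $\hat A-\hat A_*$ lies in that of $Y$. Thus $\hat A$ inverts the eigenvalues of $\Lambda$ and retains the other eigenvalues of $\hat A_*$. This gives the stability claim. It also shows that the algorithm's $\Sigma$ is the only positive semidefinite solution of (4.3) making (4.2) semistable.

Along a convergent sequence of records, $0\preceq\Sigma\preceq\hat A_*S\hat A_*'$ stays bounded. Every limit point solves the limiting equation (4.3) and makes (4.2) semistable. Uniqueness gives continuity. $\square$

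### 4.2 The Fit Error

**Result II.** Assume A1.

(a) Suppose $J(A)\le s$, and $A'QA\preceq(1+\tau)^2Q$ for some $Q\succeq I$ and $\tau\ge0$. Then
$$
J(\hat A)\le 8n\tau s+5\,\sigma(Q)^{1/2}J(A).
$$

(b) On every $\epsilon$-record, $J(\hat A)\le21\,nR\,\epsilon^{1/n}s$.

*Proof.* Rescale the states so that $s=1$. This does not change $\hat A$.

(a) Introduce
$$
H=(\hat A-A)S(\hat A-A)',\qquad W=(\hat A_*-A)S(\hat A_*-A)',\qquad L=(\hat A_*-\hat A)S^{1/2}.
$$
Put $h=(\operatorname{tr}H)^{1/2}$ and $d=(\operatorname{tr}W)^{1/2}$. Then $d\le J(A)\le1$ and $\|L\|\le h+d$.

We have $\sigma(\hat A_*S^{1/2})\le1$, because $\hat A_*S\hat A_*'\preceq X_1X_1'$. Also
$$
L=\hat A_*S^{1/2}\,(S^{-1/2}\Sigma_fS^{-1/2}),\qquad 0\preceq\Sigma_f\preceq S,\qquad \Sigma=L(\hat A_*S^{1/2})'.
$$
It follows that
$$
\sigma(L)\le1,\qquad \sigma(\Sigma)\le h+d,\qquad \sigma(H)\le h(1+d)\le2h .
\tag{4.4}
$$
Expanding with (4.2) and (4.3) gives
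$$
(\hat A-A)(S+\Sigma)(\hat A-A)'=W+A\Sigma A'-\Sigma ,
$$
and hence
$$
\Sigma+H\preceq A\Sigma A'+W .
\tag{4.5}
$$

Take any $\kappa>\sigma(Q)^{1/2}J(A)$ and put $K=\kappa Q^{-1}$. Then
$$
K\preceq\kappa I,\qquad \operatorname{tr}(K^{-1}W)\le\kappa,\qquad \sigma(K^{-1/2}AK^{1/2})\le1+\tau .
$$
The last inequality implies $\det(K+A\Sigma A')\le(1+\tau)^{2n}\det(K+\Sigma)$. By (4.5) and concavity of $\log\det$,
$$
\begin{aligned}
\log\det(K+\Sigma+H)&\le\log\det(K+A\Sigma A')+\operatorname{tr}(K^{-1}W)\\
&\le\log\det(K+\Sigma)+\beta,
\end{aligned}
$$
where $\beta=2n\tau+\kappa$. Concavity also gives
$$
\log\det(K+\Sigma+H)-\log\det(K+\Sigma)\ge\operatorname{tr}[(K+\Sigma+H)^{-1}H]\ge\frac{h^2}{\kappa+3h+d},
$$
where the last step uses (4.4). Since $d\le\kappa\le\beta$, we get $h^2\le3\beta h+2\beta^2$, so $h\le4\beta$. Therefore
$$
J(\hat A)\le J(A)+h\le8n\tau+5\kappa .
$$
Now let $\kappa$ decrease to $\sigma(Q)^{1/2}J(A)$.

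(b) If $\epsilon^{1/n}>1/2$, the claim follows from $J(\hat A)\le J(\hat A_*)+\|L\|\le1+\sqrt n$.

Otherwise put $\theta=\epsilon^{-1/n}\ge2$ and $\Theta=\operatorname{diag}(1,\theta,\dots,\theta^{n-1})$. Take $A$ from A2, with complex Schur form $A=V\Gamma V^*$. The entries of $\Gamma$ have modulus at most $R$, and conjugation by $\Theta$ divides its $j$-th superdiagonal by $\theta^j$. Hence
$$
\sigma(\Theta\Gamma\Theta^{-1})\le1+\tau,\qquad \tau=\frac R{\theta-1}\le2R\epsilon^{1/n}.
$$
Taking real parts, $Q=\operatorname{Re}(V\Theta^2V^*)$ obeys the hypotheses of (a), with $\sigma(Q)^{1/2}\le\theta^{n-1}$. So $J(\hat A)\le(16nR+5)\epsilon^{1/n}$. $\square$

**Remarks 2.**

(i) The bound does not involve $T$, the input or the conditioning of $S$. The algorithm uses neither $\epsilon$ nor $R$.

(ii) For a fixed stable system we can take $\tau=0$, so the error is linear in the disturbance. Also $\hat A=\hat A_*$ whenever LS is stable.

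(iii) Multiplying $\hat A$ by $1-\epsilon$ makes it stable on every record and adds at most $\sqrt n\,\epsilon s$ to the error.

## 5 Lower Bounds for Continuous Estimators

The mechanism is visible with two states. Suppose the data fix only the second column of
$$
\begin{bmatrix}\ast&a\\ \ast&1+\tau\end{bmatrix}.
$$
If $|a|\ge\tau^2$, the bounded first column $[1-\tau,\,-\tau^2/a]'$ makes the matrix semistable. So the best fit error is at most $\tau^2$ for every $a$.

Now move $a$ from $-1$ to $1$. An accurate continuous estimate of $a$ must vanish somewhere. There the estimated matrix is triangular, so its last diagonal entry is at most 1. The error is then at least $\tau$.

We now lengthen this example. We also treat $k$ estimators at once, which covers any algorithm that computes $k$ continuous estimates and keeps the best.

### 5.1 Preliminary Results

Let $1\le k<n$ and $0<\tau\le1/4$. Put
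$$
r=n-k,\qquad \delta=\tau/k^k,\qquad z_i=i\delta,\qquad \gamma=\tau^{r+1},\qquad \eta=\delta/(8k).
$$
Let $N$ be the $r\times r$ matrix with ones on the first superdiagonal and zeros elsewhere. For $a\in\mathcal C=[-1,1]^k$ and $g\in\mathbb R^n$, define
$$
F(a,g)=I+\begin{bmatrix}N&e_ra'\\0&\operatorname{diag}(z_1,\dots,z_k)\end{bmatrix}+ge_1' .
$$
Only the first column depends on $g$. Let $\|\cdot\|_\circ$ be the Frobenius norm of columns $2,\dots,n$.

**Result III.**

(a) There are $p\in\mathbb R^r$ with $\|p\|\le1/3$, and numbers $\omega_i$ with $|\omega_i|\le\gamma$, such that $F(a,[p;b])$ is semistable whenever $a_ib_i=-\omega_i$ for all $i$. For $a,b\in\mathcal C$ we have $\sigma(F(a,[p;b]))\le4\sqrt k$.

(b) Let $\Psi_1,\dots,\Psi_k$ be continuous maps from $\mathcal C$ to the semistable matrices. Then some $a\in\mathcal C$ has
$$
\|\Psi_i(a)-F(a,0)\|_\circ>\eta\quad\text{for every } i .
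$$

*Proof.* (a) Let $\chi(z)=\prod_i(z-z_i)$. A Schur complement gives
$$
\det\big((1+z)I-F(a,[p;b])\big)=\chi(z)\Big[z^r-\sum_{j=1}^rp_jz^{r-j}-\sum_{i=1}^k\frac{a_ib_i}{z-z_i}\Big].
$$
Define $p$ and $\omega$ by the partial fraction expansion
$$
\frac{z^n}{\chi(z)}=z^r-\sum_{j=1}^rp_jz^{r-j}+\sum_{i=1}^k\frac{\omega_i}{z-z_i}.
$$
If $a_ib_i=-\omega_i$, the determinant is $z^n$, so all eigenvalues equal 1.

Expanding $\prod_i(1-z_i/z)^{-1}$ gives $|p_j|\le(\sum_iz_i)^j\le\tau^j$, so $\|p\|\le1/3$. Next,
$$
|\omega_i|=\frac{z_i^n}{\prod_{l\ne i}|z_i-z_l|}\le k^n\delta^{r+1}\le\gamma,
$$
because $n\le k(r+1)$. Finally, $\sigma(F)\le1+\sqrt k+\frac14+(\frac13+\sqrt k)\le4\sqrt k$.

(b) Let $E_i(a)$ be $\Psi_i(a)-F(a,0)$ with its first column set to zero. Put
$$
\Delta_i(a)=\frac{\eta\,E_i(a)}{\max(\eta,\|E_i(a)\|)} .
$$
This is continuous in $a$ and has norm at most $\eta$. Introduce the compact convex sets
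$$
\mathcal V_i=\{v\in\mathbb R^n:\ v_1=0,\ v_{r+i}=1,\ \|v-e_{r+i}\|\le1\}.
$$
Given $a\in\mathcal C$ and $v\in\mathcal V_i$, put $y=\Delta_i(a)v$ and $z=z_i+y_{r+i}$. Since $\|y\|\le\delta/(4k)$, we have $0<z\le1/2$ and $|z-z_l|\ge\delta/2$ for $l\ne i$. Define $\tilde v_1=0$, $\tilde v_{r+i}=1$ and
$$
\begin{aligned}
\tilde v_{j+1}&=zv_j-y_j, &&1\le j<r,\\
\tilde v_{r+l}&=y_{r+l}/(z-z_l), &&l\ne i,\\
\tilde a_i&=zv_r-y_r-\textstyle\sum_{l\ne i}a_l\tilde v_{r+l}.
\end{aligned}
\tag{5.1}
$$
Then
$$
\|\tilde v-e_{r+i}\|\le\tfrac12+2\|y\|/\delta\le1,\qquad |\tilde a_i|\le\tfrac12+2k\|y\|/\delta\le1 .
$$
Doing this for every $i$ defines a continuous map of $\mathcal C\times\mathcal V_1\times\dots\times\mathcal V_k$ into itself. By Brouwer's theorem it has a fixed point $(a,v^{(1)},\dots,v^{(k)})$.

At that point, (5.1) and the definition of $z$ are exactly the $n$ rows of
$$
(F(a,0)+\Delta_i(a))\,v^{(i)}=(1+z)\,v^{(i)} .
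$$
Suppose $\|E_i(a)\|\le\eta$ for some $i$, so that $\Delta_i(a)=E_i(a)$. Since $v_1^{(i)}=0$, we get $\Psi_i(a)v^{(i)}=(1+z)v^{(i)}$ with $z>0$. This contradicts semistability. $\square$

We also use two published results.

**Theorem 1** [17, Corollary 2]. Let $(F,G)$ be reachable and $x_{t+1}=Fx_t+Gu_t$. Suppose $u_0,\dots,u_{T-1}$ is persistently exciting of order $n+1$, meaning that its Hankel matrix with $n+1$ block rows has full row rank. Then A1 holds.

**Theorem 2** [18, Sections 2.2 and 2.6]. A set defined from semialgebraic sets by Boolean operations and real quantifiers is semialgebraic. If $\varrho:(0,1]\to(0,\infty)$ is semialgebraic, then $\varrho(\epsilon)\ge\epsilon^\nu$ for some $\nu$ and all small $\epsilon$.

### 5.2 The Fit Error

**Result IV.** Let $1\le k<\min(n,m)$, $R\ge4\sqrt k$ and $T\ge n^2+2n+m$.

(a) There is $c>0$, depending only on $n$, with the following property. For every $\epsilon$ and all continuous estimators $\Phi_1,\dots,\Phi_k$, some $\epsilon$-record has
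$$
\min_iJ(\Phi_i)\ge c\,\epsilon^{1/(n-k+1)}s .
$$

(b) If $k=1$ and $m>n$, we can take $c=1/128$.

(c) Let $k=1$ and $m=n$. For each $\epsilon$ there is a stationary Gaussian VAR(2) process such that, w.p.1 and for all large $T$, (a) holds with $c=1/1152$ among the records having that input.

*Proof.* Take $\tau=\epsilon^{1/(r+1)}/(4k)$, so that $\gamma\le\epsilon/(16k^2)$. Put $F_a=F(a,e_{r+1})$.

For $a\in\mathcal C$, obtain $\bar a$ by moving each entry in $(-\gamma,\gamma)$ to a nearest endpoint of that interval. Put
$$
b_i=-\omega_i/\bar a_i,\qquad g=[p;b],\qquad A_a=F(\bar a,g).
$$
By Result III(a), $A_a$ is semistable and $\sigma(A_a)\le R$.

(a) Let $G=[e_r,e_{r+2},\dots,e_n]$, padded with zeros to $m-1$ columns. The matrix $F_a-I$ maps
$$
e_r\mapsto e_{r-1}\mapsto\dots\mapsto e_1\mapsto e_{r+1}.
$$
So $(F_a,G)$ is reachable for all $a$ and $\delta$, including $\delta=0$.

Run $x_{t+1}=F_ax_t+Gf_t$ from $x_0=0$, recording $u_t=[e_1'x_t;\,f_t]$. For $j=1,\dots,n$ in turn, steer to $e_j$ in $n$ steps with minimum energy, and then take one step with $f_t=0$. Afterwards steer to 0 in the same way. Append $m$ steps with zero state and inputs $\mu e_1,\dots,\mu e_m$, where $\mu>0$. Pad the record with zeros.

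This record obeys A1 and is continuous in $a$. Compactness in $(a,\delta)$ gives $1\le s\le C$, with $C$ depending only on $n$.

Take $B=[e_{r+1}-g,\ G]$. Before the appended steps, the residual of $(A_a,B)$ is $(F(a,0)-F(\bar a,0))x_t$. So the total residual has norm at most
$$
\sqrt k\,\gamma s+\mu\|B\| .
$$
This is below $\epsilon s$ for all $a$ once $\mu$ is small. Hence every record in the family is an $\epsilon$-record.

For each $j\ge2$ the record contains a step with $x_t=e_j$, $u_t=0$ and $x_{t+1}=F_ae_j$. Thus every matrix $A$ has $J(A)\ge\|A-F_a\|_\circ$. Result III(b) now gives an $a$ with
$$
\min_iJ(\Phi_i)>\eta\ge\eta s/C .
$$

(b) Take $G=[I,0]$ and steer in single steps. Then $XX'=I+F_aF_a'$ and $\sigma(F_a)\le13/4$, so $s\le4$. Here $\eta=\epsilon^{1/n}/32$.

(c) Put $\mu=\min(\gamma/2,\eta/16)$ and choose $\phi\in(0,1)$ with $2n(1-\phi)<\mu^2$. Let
$$
u_{t+1}=-\phi u_{t-1}+v_t,\qquad v_t\ \text{iid}\ \mathcal N(0,(1-\phi^2)I).
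$$
Then $[u_{t-1};u_t]$ has identity covariance and $\operatorname E\|u_{t+1}+u_{t-1}\|^2<\mu^2$. By the ergodic theorem, w.p.1 and for all large $T$:

- the matrices with columns $[u_{t-1};u_t]$, for $0\le t<T$ or $0\le t\le T$, have all singular values in $[\sqrt T/2,2\sqrt T]$;
- $\sum_{t=0}^{T-1}\|u_{t+1}+u_{t-1}\|^2\le\mu^2T$.

Put $M=\operatorname{diag}(\mu,1,\dots,1)$ and $x_t=Mu_{t-1}-F_aMu_t$. Then A1 holds and $\sqrt T/2\le s\le9\sqrt T$. For any $(A,B)$ the residual is
$$
(F_a-A)Mu_{t-1}+(M+AF_aM-B)u_t-F_aM(u_{t+1}+u_{t-1}).
$$
Consequently
$$
\tfrac12\|(F_a-A)M\|-4\mu\le J(A)/\sqrt T\le2\|(F_a-A)M\|+4\mu .
$$
Since $\|(F_a-A_a)M\|\le\gamma+3\mu$, we have $J(A_a)\le14\gamma s<\epsilon s$. Result III(b) gives an $a$ with $J(\Phi_1)\ge\eta\sqrt T/4\ge\eta s/36$. $\square$

**Remarks 3.**

(i) Results II and IV prove (1.1). Taking $\epsilon=2^{-n}$ and $m>n$, each continuous estimator has relative error at least $1/256$ on some record that a stable model fits to within $2^{-n}$.

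(ii) Extending S⁵ to VAR($p$) inputs is proposed in [1]. By (c), any continuous extension faces the full worst-case loss already at $p=2$, however long the record.

### 5.3 Nearest Stable Matrices and Fixed Inputs

The records above have nearly collinear regressors. A loss remains without that feature.

**Result V.** Let $1\le k<n$.

(a) Let $\Psi_1,\dots,\Psi_k$ be continuous maps from $\mathbb R^{n\times n}$ to the semistable matrices. For each $\epsilon$ there is $F$ with $\sigma(F)\le4\sqrt k$, $\operatorname{dist}(F)<\epsilon$ and
$$
\min_i\|\Psi_i(F)-F\|>\frac{\epsilon^{2/(n-k+1)}}{32\,k^{k+2}} .
$$

(b) Let $m>k$ and $R\ge4\sqrt k$. Fix any input record that is persistently exciting of order $n+1$. For every $\epsilon$ and any $k$ continuous estimators, some $\epsilon$-record with this input has
$$
\min_iJ(\Phi_i)\ge c\,\epsilon^{2/(n-k+1)}s,
$$
where $c>0$ depends only on $n$ and the input record.

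(c) A continuous map $\Psi$ to the semistable matrices, with $\|\Psi(F)-F\|\le C\operatorname{dist}(F)$ for some $C$ and all $F$, exists if and only if $n\le2$. The same is true of a Lipschitz retraction onto the semistable matrices.

*Proof.* (a) Take $\tau=\epsilon^{2/(r+1)}/(4k)$ and put
$$
b_i(a)=-\frac{\omega_ia_i}{\max(a_i^2,\gamma)},\qquad F^a=F(a,[p;b(a)]).
$$
This is continuous in $a$, and $|b_i(a)|\le\sqrt\gamma$. Obtain $\bar a$ by moving each entry of $a$ in $(-\sqrt\gamma,\sqrt\gamma)$ to a nearest endpoint. Then $F^{\bar a}$ is semistable by Result III(a). Each $a_i$ and $b_i$ moves by at most $\sqrt\gamma$, so
$$
\|F^a-F^{\bar a}\|\le\sqrt{2k\gamma}<\epsilon .
$$
Now apply Result III(b) to the maps $a\mapsto\Psi_i(F^a)$.

(b) Let $G=[e_r,\dots,e_n]$, padded with zeros to $m$ columns. The pair $(F(a,g),G)$ is reachable for all $a,g,\delta$, including $\delta=0$. Generate $x_{t+1}=F^ax_t+Gu_t$ from $x_0=0$.

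Theorem 1 and compactness in $(a,g,\delta)$ give A1, together with $S\succeq c_1^2I$ and $s\le c_2$ for positive constants independent of $a$ and $\epsilon$. LS fits exactly, so (2.1) yields
$$
c_1\|A-F^a\|\le J(A)\le s\|A-F^a\| .
$$
The upper bound at $A=F^{\bar a}$ gives A2. The lower bound and Result III(b) give the claim.

(c) An $L$-Lipschitz retraction has the stated property with $C=L+1$. For $n\ge3$, part (a) with $k=1$ and $\epsilon\to0$ therefore excludes both maps. For $n=1$, clip to $[-1,1]$. For $n=2$, write
$$
F=\begin{bmatrix}\alpha+\zeta_1&\zeta_2+\beta\\ \zeta_2-\beta&\alpha-\zeta_1\end{bmatrix},\qquad \det F=\alpha^2+\beta^2-\|\zeta\|^2 .
$$
Semistability is equivalent to $2|\alpha|-1\le\det F\le1$. Perform three steps in order:

1. Clip $\alpha$ to $[-1,1]$.
2. Project $(\alpha,\beta)$ onto the centred disc of radius $(1+\|\zeta\|^2)^{1/2}$.
3. Project $\zeta$ onto the centred disc of radius $(\beta^2+(1-|\alpha|)^2)^{1/2}$.

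Each step is Lipschitz and fixes semistable matrices. After step 2 we have $|\alpha|\le1$ and $\det F\le1$. Step 3 enforces $\det F\ge2|\alpha|-1$, with equality if it moves $\zeta$. So the output is semistable. $\square$

**Remarks 4.**

(i) Part (b) applies w.p.1 to sufficiently long records of the VAR(1) inputs assumed in [1].

(ii) For $n=2$, eigenvalues can move by $\sqrt\epsilon$, yet (c) gives a stabilizer with linear error. So eigenvalue sensitivity alone does not force a loss.

(iii) By (a), keeping the best of several continuous stabilizers cannot give a constant factor unless there are at least $n-1$ of them.

### 5.4 Gaussian Noise

A continuous estimator might confine its failures to a very thin set. But a fixed formula built from the operations listed in Section 1 has a semialgebraic graph, and this limits how thin the set can be.

**Result VI.** Fix $n,m\ge2$ and $T\ge n^2+2n+m$. Let $\Phi$ be a continuous semialgebraic estimator not depending on $\epsilon$. There is $\nu$ such that the following holds for all small $\epsilon$. For some stable $A$, some $B$ and some deterministic input, all bounded uniformly in $\epsilon$, the record generated by
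$$
x_{t+1}=Ax_t+Bu_t+\epsilon w_t,\qquad x_0=0,\qquad w_t\ \text{iid}\ \mathcal N(0,I),
$$
satisfies
$$
\Pr\{J(\Phi)>\epsilon^{1/n}/32\}\ge\epsilon^\nu .
$$

*Proof.* The proof of Result IV(a) with $k=1$ supplies a constant $C$ and, for each $\epsilon$, a record and a pair $(A,B)$ with these properties:

- all entries are bounded by $C$, and $x_0=0$;
- $A$ is stable, and the residual of $(A,B)$ has norm at most $C\epsilon$;
- A1 holds and $J(\Phi)>\epsilon^{1/n}/32$.

By continuity, the last property persists on a ball around $(x_1,\dots,x_T)$. Let $\varrho(\epsilon)$ be the supremum of the radii, up to $\epsilon$, of such balls over all these choices. Theorem 2 shows that $\varrho$ is semialgebraic, and so is at least a power of $\epsilon$ for small $\epsilon$.

Make a choice whose ball has radius $\varrho(\epsilon)/2$. The map from $(x_1,\dots,x_T)$ to the residuals is affine with unit determinant. On the ball the residual norm is $O(\epsilon)$, so the density of the states is at least a constant times $\epsilon^{-nT}$. The ball therefore has probability at least a power of $\epsilon$. $\square$

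**Remark 5.** Constrained LS has $J\le\epsilon\|[w_0,\dots,w_{T-1}]\|$. For it, the probability in Result VI decays faster than every power of $\epsilon$, and every $L^q$ risk is $O(\epsilon)$. The worst-case $L^q$ risk of $\Phi$ is at least $\epsilon^{1/n+\nu/q}/32$, which is of larger order for large $q$.

## 6 Conclusions

We asked how much fit a closed-form stable estimator must give up. With at least two inputs, the best continuous estimator turns a relative error $\epsilon$ into one of order $\epsilon^{1/n}$ in the worst case. One Schur decomposition and one Lyapunov equation achieve this order. A constant-factor guarantee requires a discontinuous algorithm.

These results concern the regression stage, with the states given, and the hard systems have poles near the unit circle. Three questions remain. For the unweighted problem with $n\ge3$, Result V and the proof of Result II with $S=I$ place the optimal exponent between $1/n$ and $2/n$, but do not determine it. We have no matching upper bound for $k\ge2$ estimators. Our fit lower bounds also leave out the single-input case.
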